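\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,theorem,enumerate}

\theoremstyle{change}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\con}{con}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\nt}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\LimInn}{LimInn}
\DeclareMathOperator{\LimOut}{LimOut}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\eto}{\xrightarrow{e}}
\newcommand{\gto}{\xrightarrow{g}}
\newcommand{\sto}{\xrightarrow{s}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
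\newcommand{\state}[1]{\noindent{\bf #1.}\enspace}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\large\bf Necessary, Sufficient, and Generic Conditions for\\[2pt]
Consistent Approximations in Composite Optimization}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}\quad
Convergence of the data in a composite optimization problem does not by itself produce consistent approximations. Royset's theorem on this subject therefore adds one of five assumptions. We replace all five by a weaker condition that permits errors in equality constraints and inner approximations of the constraint set. For a convex constraint set, we characterize the problems for which every admissible approximation is weakly consistent, provided that the equality constraints are smooth or there is at most one. We then show that, for almost every right-hand side, the added assumptions can be dropped altogether. With at most one equation, this holds for arbitrary locally Lipschitz data. With $q$ equations on a polyhedron of dimension $d>q\geq 2$, it holds when the equations have $1+(d-q)/2$ derivatives, about half of what Sard's theorem requires. This threshold is sharp.

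\medskip
\noindent{\bf Keywords:} consistent approximations, epi-convergence, essential zeros, Sard's theorem.

\section{Introduction}

The data of an optimization problem are often sampled, smoothed, or discretized before a solver sees them. When such changes reach the constraints, an arbitrarily small error can remove a part of the feasible set, and with it every minimizer. Which problems are immune to this effect, whatever approximations are used? And how common are those problems?

We study these questions for the composite problem
\begin{equation}\label{eq:P}
\mathop{\rm minimize}_{x\in\R^n}\ \phi(x)=\iota_X(x)+h\big(F(x)\big).
\end{equation}
Throughout, $X\subset\R^n$ is nonempty and closed, $h:\R^m\to(-\infty,\infty]$ is proper, lower semicontinuous (lsc), and convex, and $F=(f_1,\dots,f_m):\R^n\to\R^m$ is locally Lipschitz continuous (lLc). Two integers govern the answers:
\[
d=\dim(\aff X),\qquad q=m-\dim(\aff\dom h).
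\]
The second one counts the equations implicit in the constraint $F(x)\in\dom h$.

Building on ideas of Polak \cite{Polak}, Royset \cite{Royset} calls approximations of \eqref{eq:P} consistent when the objective functions epi-converge and the optimality conditions converge graphically. Weak consistency asks only for the outer half of the graphical convergence. His main result \cite[Thm.~2.4]{Royset} assumes that the approximating data $(X^\nu,h^\nu,F^\nu)$ converge in a natural sense, which we call admissibility. It obtains weak consistency under any one of five further assumptions: (a) $h$ is real-valued; (b) $F^\nu=F$ on $X$ and $h^\nu\to h$ pointwise on $\dom h$; (c) $h^\nu$ is monotone and the data are approximated from below; (d) a Slater-type condition holds; (e) a blockwise combination of (a) and (b) holds. All but the first require $X\subset X^\nu$. For a feasible problem, none of them lets the functions in an equality constraint change on $X$.

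We improve that theorem in three ways. First, Theorem~\ref{t:suff} gives a sufficient condition that contains (a)--(e) and is free of both restrictions. Second, Theorem~\ref{t:char} identifies what is necessary. If $X$ is convex and the equations are smooth, or there is at most one, then all admissible approximations are weakly consistent exactly when certain points, which we call firm, are suitably dense in the feasible set. Third, Theorem~\ref{t:generic} shows that admissibility alone suffices once $F$ is replaced by $F+u$, for all $u$ outside a null set that does not depend on the approximations. For convex $X$, this requires no smoothness when $q\leq1$ or $q\geq d$. For $2\leq q<d$ and polyhedral $X$, it holds if the equations are of class $C^{k,\alpha}$ with
\begin{equation}\label{eq:threshold}
k+\alpha\ \geq\ 1+\frac{d-q}{2}.
\end{equation}
Theorem~\ref{t:sharp} shows that it fails below this threshold for every such pair $(X,h)$. In all these results, the objective and the inequality constraints need only be lLc.

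Later work on this framework has gone in other directions. De Oliveira and Royset \cite{OR} use a qualification to obtain convergence of stationary points without assuming bounded multipliers; their theorem concerns the optimality conditions and not epi-convergence. Li and Cui \cite{LiCui} treat sums of univariate outer functions composed with inner functions that may not be lLc. Deride and Royset \cite{DR} regard the assumptions of \cite[Thm.~2.4]{Royset} as a reason to pass to substitute problems, and prove that $\iota_{X^\nu}(x)+h^\nu(F^\nu(x)+u)$ epi-converges jointly in $(u,x)$. Sections~4 and~5 determine how much smoothness makes this convergence survive the freezing of a typical $u$. For smooth and fixed $F$, Burke and Hoheisel \cite{BH} derive epi-convergence of smoothings of $h$ from the basic qualification, in the tradition of Robinson \cite{Robinson}; item (c) of Theorem~\ref{t:suff} extends this. Evans and Gould \cite{EG} characterize stability of inequality systems under changes of the right-hand side, and their work is a precursor of the Slater-type part of firmness.

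The usual route to generic statements is to show that a qualification holds for almost all parameters, either by Sard's theorem \cite{SR} or by semialgebraic geometry \cite{DIL}. Sard's theorem requires $k+\alpha\geq 1+d-q$ \cite{Whitney,Bates93}, and for lLc data the qualification can fail at every feasible point for every $u$. We rely instead on topological persistence of zeros. This notion goes back to the stable values of dimension theory \cite{HW}; see \cite{FK} for robust solvability under uniform perturbations and \cite{CL} for removal of isolated zeros. Our proofs also use the refinement of Sard's theorem by Bates \cite{Bates93} and Moreira \cite{Moreira}, and a construction of Kaufman \cite{Kaufman}.

Section 2 develops the sufficient and the necessary conditions, and Section 3 illustrates them. Section 4 proves generic consistency. Section 5 shows that \eqref{eq:threshold} is sharp.

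\medskip
\state{Terminology} We follow \cite{VaAn}. Norms are Euclidean, $\ball(x,\rho)$ is a closed ball, and $\iota_C$ is the indicator function of $C$. We write $\ri C$, $\aff C$, and $\con C$ for the relative interior, affine hull, and convex hull. Normal cones $N_C$ and subgradients $\partial f$ are the limiting ones. Set-convergence, epi-convergence, and graphical convergence are denoted by $\sto$, $\eto$, and $\gto$, and inner and outer limits by $\LimInn$ and $\LimOut$. Smooth means $C^1$. For an integer $k\geq1$ and $\alpha\in[0,1]$, a mapping is $C^{k,\alpha}$ if it is $C^k$ and its $k$th derivatives are locally H\"older continuous with exponent $\alpha$. Null sets refer to Lebesgue measure. The space $\R^0$ is $\{0\}$. A set $R\subset\dom\phi$ is {\em $\phi$-dense} if every $x\in\dom\phi$ is the limit of points $x^j\in R$ with $\limsup\phi(x^j)\leq\phi(x)$.

\section{Conditions for Consistency}

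Let $X^\nu$, $h^\nu$, and $F^\nu$ have the same standing properties as $X$, $h$, and $F$, and put $\phi^\nu=\iota_{X^\nu}+h^\nu\circ F^\nu$. The optimality condition of \cite{Royset} is $0\in S(x,y,z)$, where
\[
S(x,y,z)=\{F(x)-z\}\times\big(\partial h(z)-y\big)\times\Big(\sum\nolimits_{i=1}^m y_i\con\partial f_i(x)+N_X(x)\Big).
\]
The approximating data define $S^\nu$ by the same formula. The approximations are {\em weakly consistent} if $\phi^\nu\eto\phi$ and $\LimOut(\gph S^\nu)\subset\gph S$. They are {\em consistent} if also $S^\nu\gto S$. The consequences for minimizers, level-sets, and stationary points are collected in \cite[Prop.~2.3]{Royset}.

\begin{definition}{\rm (admissibility).}
The approximations $(X^\nu,h^\nu,F^\nu)$ are {\em value-admissible} if $h^\nu\eto h$, if either $X^\nu=X$ for all $\nu$ or the sets are convex with $X^\nu\sto X$, and if
\begin{equation}\label{eq:val}
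x^\nu\in X^\nu\to x\quad\Longrightarrow\quad F^\nu(x^\nu)\to F(x).
\end{equation}
They are {\em admissible} if in addition, for each $i$,
\begin{equation}\label{eq:sub}
x^\nu\in X^\nu\to x,\ v^\nu\in\partial f_i^\nu(x^\nu)\ \Longrightarrow\
\{v^\nu\}\mbox{ is bounded, with cluster points in }\con\partial f_i(x).
\end{equation}
\end{definition}

Admissibility is precisely the hypothesis shared by all five cases of \cite[Thm.~2.4]{Royset}. Both \eqref{eq:val} and \eqref{eq:sub} apply along subsequences, since the missing indices can be filled with points of $X^\nu$ tending to $x$. By Carath\'eodory's theorem, \eqref{eq:sub} extends to $v^\nu\in\con\partial f_i^\nu(x^\nu)$. Attouch's theorem \cite[Thm.~12.35]{VaAn} says that epi-convergence of proper, lsc, convex functions implies graphical convergence of their subgradient mappings. Hence $\partial h^\nu\gto\partial h$ and $N_{X^\nu}\gto N_X$; when $X^\nu=X$, the latter holds because $\gph N_X$ is closed. As observed in \cite{Royset}, admissible approximations therefore satisfy, whenever $(x^\nu,y^\nu,w^\nu)\to(x,y,w)$ along a subsequence,
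\begin{equation}\label{eq:closed}
w^\nu\in\sum\nolimits_i y_i^\nu\con\partial f^\nu_i(x^\nu)+N_{X^\nu}(x^\nu)
\quad\Longrightarrow\quad
w\in\sum\nolimits_i y_i\con\partial f_i(x)+N_X(x).
\end{equation}

We next isolate the equations in \eqref{eq:P}. Write $\aff\dom h=\{z\mid Bz=b\}$, where $B$ is a $q\times m$ matrix of rank $q$, and let $B^+$ be a right inverse of $B$. For any such choice, we call
\[
G(x)=BF(x)-b
\]
an {\em equality mapping}. It vanishes on $\dom\phi$. A function $f_i$ {\em enters} a group of components of $G$ if one of the corresponding rows of $B$ has a nonzero $i$th entry.

\begin{definition}{\rm (essential zero).}
Let $M$ be a subset of a Euclidean space and let $g:M\to\R^l$ be continuous. A zero $\bar x$ of $g$ is {\em inessential} if, on some neighborhood of $\bar x$ relative to $M$, $g$ is a uniform limit of continuous mappings without zeros. Otherwise, $\bar x$ is an {\em essential zero of $g$ on $M$}.
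\end{definition}

The notion is local and invariant under homeomorphisms of $M$. A zero that is essential on a subset of $M$ is essential on $M$. If $l=0$, then every point is an essential zero. The following tests are classical; compare (a) with \cite[Lem.~3.3]{FK}.

\begin{proposition}{\rm (tests for essential zeros).}\label{p:tests}
Let $g$ map an open subset of a Euclidean space continuously into $\R^l$, $l\geq1$, and let $g(\bar x)=0$.
\begin{enumerate}[{\rm (a)}]
\item The zero is inessential if and only if there is a closed ball $K$ around $\bar x$ such that, for every $\delta>0$, $g/\|g\|$ extends from $\{x\in K\mid\|g(x)\|\geq\delta\}$ to a continuous mapping of $K$ into the unit sphere.
\item The zero is essential if $g$ is differentiable at $\bar x$ and $\rank\nabla g(\bar x)=l$.
\item The zero is essential if $\bar x=(\bar t,\bar y)$ and $g(t,y)=(t-\bar t,\gamma(t,y))$, where $t\in\R^{l-1}$ and the function $\gamma(\bar t,\cdot)$ takes both signs in every neighborhood of $\bar y$.
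\end{enumerate}
\end{proposition}
\state{Proof} For (a), an extension $\sigma$ yields the mapping $\max\{\|g\|,\delta\}\sigma$, which has no zeros and is within $2\delta$ of $g$. Conversely, suppose that $\tilde g$ has no zeros and $\|\tilde g-g\|<\delta/2$ on $K$. Let $\theta:K\to[0,1]$ be continuous, with $\theta=0$ where $\|g\|\leq\delta/2$ and $\theta=1$ where $\|g\|\geq\delta$. Then $(1-\theta)\tilde g+\theta g$ has no zeros, and its normalization is an extension.

For (b), let $A$ be a right inverse of $\nabla g(\bar x)$. If $\rho$ is small and $\tilde g$ is continuous and within $\rho/2$ of $g$, then $w\mapsto w-\tilde g(\bar x+Aw)$ maps $\ball(0,\rho)$ into itself. A Brouwer fixed point gives a zero of $\tilde g$.

For (c), any neighborhood of $\bar x$ contains a set $Q\times[y^-,y^+]$, where $Q$ is a cube centered at $\bar t$ and $\gamma(\cdot,y^-)<0<\gamma(\cdot,y^+)$ on $Q$. Each component of $g$ has strictly opposite signs on its own pair of opposite faces of this $l$-dimensional box. The same is true of any continuous mapping close to $g$, which then has a zero by the Poincar\'e--Miranda theorem.\eop

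Admissibility controls the derivatives of the approximations of a smooth $f_i$, and not only their values. To account for this, we allow a Lyapunov--Schmidt reduction before testing a zero.

\begin{definition}{\rm (firm point).}
Let $X$ be convex and let $L$ be the subspace parallel to $\aff X$. A point $\bar x$ is {\em strictly feasible} if $\bar x\in\ri X$ and $F(\bar x)\in\ri\dom h$. Such a point is {\em firm of order} $r\in\{0,\dots,q\}$ if some equality mapping splits as $G=(G_1,G_2)$, with $r$ components in $G_1$, in such a way that
\begin{enumerate}[{\rm (i)}]
\item the functions entering $G_1$ are smooth near $\bar x$ and $\nabla G_1(\bar x)L=\R^r$;
\item $\bar x$ is an essential zero of $G_2$ on $\{x\in X\mid G_1(x)=0\}$.
\end{enumerate}
It is {\em firm} if it is firm of some order.
\end{definition}

Order zero involves no smoothness: it says that the strictly feasible point is an essential zero of $G$ on $X$. If $q=0$, then every strictly feasible point is firm.

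The sets $X^\nu$ and $\dom h^\nu$ need not have the same affine hulls as their limits. The next fact lets us transfer their errors to the mapping.

\begin{proposition}{\rm (affine correction).}\label{p:affine}
Let $h^\nu\eto h$, $\bar z\in\ri\dom h$, and $\epsilon>0$. There are a neighborhood $\Sigma$ of $\bar z$ relative to $\aff\dom h$ and affine mappings $U^\nu:\R^m\to\R^m$, converging to the identity, such that $h^\nu\circ U^\nu\leq h(\bar z)+\epsilon$ on $\Sigma$ for all large $\nu$.
\end{proposition}
\state{Proof} Since $h$ is continuous relative to $\ri\dom h$, we can take for $\Sigma$ a simplex whose vertices $z_j$ satisfy $h(z_j)<h(\bar z)+\epsilon$. Choose $z_j^\nu\to z_j$ with $h^\nu(z_j^\nu)\to h(z_j)$. Complete the vertices to an affine basis of $\R^m$, and let $U^\nu$ send each $z_j$ to $z_j^\nu$ and fix the added points. For large $\nu$, the bound holds at the vertices, and thus on $\Sigma$ by convexity.\eop

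\begin{theorem}{\rm (sufficient condition).}\label{t:suff}
For admissible approximations, let $R$ be the set of points $\bar x\in\dom\phi$ with at least one of the following properties:
\begin{enumerate}[{\rm (a)}]
\item {\rm (firmness):} $X$ is convex and $\bar x$ is firm.
\item {\rm (outer approximation):} $X\subset X^\nu$ for all $\nu$, $F(\bar x)\in\ri\dom h$, and $\bar x$ is an essential zero of $G$ on $X$.
\item {\rm (qualification):} The only $y\in N_{\dom h}(F(\bar x))$ with $0\in\sum_i y_i\con\partial f_i(\bar x)+N_X(\bar x)$ is $y=0$.
\item {\rm (pointwise bound):} $\limsup\phi^\nu(\bar x)\leq\phi(\bar x)$.
\end{enumerate}
If $R$ is $\phi$-dense, then the approximations are weakly consistent. They are consistent if, in addition, $F$ is smooth, or $X^\nu=X$ and each $f_i$ is either smooth or equal to $f_i^\nu$ for all $\nu$.
\end{theorem}
\state{Proof} The inclusion $\LimOut(\gph S^\nu)\subset\gph S$ follows from \eqref{eq:val}, \eqref{eq:closed}, and $\partial h^\nu\gto\partial h$. Next, let $x^\nu\to x$. Along any subsequence with $x^\nu\in X^\nu$, we have $x\in X$ and $F^\nu(x^\nu)\to F(x)$. Thus $h^\nu\eto h$ gives $\liminf\phi^\nu(x^\nu)\geq\phi(x)$. These two steps are as in \cite{Royset}.

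For weak consistency, it remains to prove $\epi\phi\subset\LimInn(\epi\phi^\nu)$. Inner limits are closed and $R$ is $\phi$-dense, so it suffices to show for $\bar x\in R$ and $\epsilon>0$ that
\begin{equation}\label{eq:goal}
\mbox{for all large $\nu$, some $x^\nu\in\ball(\bar x,2\epsilon)$ has }\phi^\nu(x^\nu)\leq\phi(\bar x)+\epsilon.
\end{equation}
Under (d), we take $x^\nu=\bar x$.

Suppose that (a) or (b) holds. Let $\Sigma$ and $U^\nu$ come from Proposition~\ref{p:affine} with $\bar z=F(\bar x)$, and pick $\rho>0$ such that $\ball(\bar z,2\rho)\cap\aff\dom h\subset\Sigma$. There are a compact neighborhood $\Delta$ of $\bar x$ relative to $X$ and affine mappings $T^\nu$, converging to the identity, with $T^\nu(\Delta)\subset X^\nu$ for large $\nu$. Under (b), $T^\nu$ is the identity. Under (a), we apply Proposition~\ref{p:affine} to $\iota_{X^\nu}\eto\iota_X$ and take $\Delta$ convex. Shrink $\Delta$ so that $\Delta\subset\ball(\bar x,\epsilon)$ and $F(\Delta)\subset\ball(\bar z,\rho)$. For large $\nu$, define
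\[
\tilde F^\nu=(U^\nu)^{-1}\circ F^\nu\circ T^\nu,\qquad \tilde G^\nu=B\tilde F^\nu-b.
\]
By \eqref{eq:val} and compactness, $\tilde F^\nu\to F$ uniformly on $\Delta$. If $\nu$ is large and $x\in\Delta$ is a zero of $\tilde G^\nu$, then $\tilde F^\nu(x)\in\Sigma$. Consequently, $T^\nu x\in\ball(\bar x,2\epsilon)$ and
\[
\phi^\nu(T^\nu x)=h^\nu\big(U^\nu\tilde F^\nu(x)\big)\leq\phi(\bar x)+\epsilon.
\]
Thus \eqref{eq:goal} follows once $\tilde G^\nu$ has a zero in $\Delta$ for all large $\nu$. Under (b), and under (a) with order zero, this is so by the definition of an essential zero.

Consider (a) with order $r\geq1$. Let $B_1$ be the rows of $B$ that define $G_1$, and shrink $\Delta$ so that the functions entering $G_1$ are smooth near $\Delta$. With $M^\nu$ the linear part of $(U^\nu)^{-1}$,
\[
\tilde G_1^\nu-G_1=B_1(M^\nu-I)(F^\nu\circ T^\nu)+B_1(F^\nu\circ T^\nu-F)+\mbox{constant}.
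\]
By \eqref{eq:sub} and compactness, the sets $\con\partial f_i^\nu(T^\nu x)$ are bounded uniformly over $x\in\Delta$ and large $\nu$. For the same reason, they converge to $\{\nabla f_i(x)\}$ uniformly on $\Delta$ when $f_i$ enters $G_1$. Since $M^\nu\to I$, Lebourg's mean value theorem \cite[Thm.~2.3.7]{Clarke} shows that the Lipschitz constant of $\tilde G_1^\nu-G_1$ on $\Delta$ tends to zero.

The inverse function theorem gives a $C^1$ diffeomorphism $\Phi$, from a neighborhood of the origin in $\R^r\times\R^{d-r}$ onto a neighborhood of $\bar x$ in $\aff X$, with
\begin{equation}\label{eq:chart}
\Phi(0,0)=\bar x,\qquad G_1\big(\Phi(t,s)\big)=t.
\end{equation}
Take closed balls $K_1,K_2$ around the origins with $\Phi(K_1\times K_2)\subset\Delta$. For large $\nu$ and all $s\in K_2$, the mapping
\[
t\ \mapsto\ t-\tilde G_1^\nu\big(\Phi(t,s)\big)=(G_1-\tilde G_1^\nu)\big(\Phi(t,s)\big)
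\]
is a contraction of $K_1$ into itself with constant $1/2$. Its fixed point $t^\nu(s)$ is continuous in $s$, tends to zero uniformly, and satisfies $\tilde G_1^\nu(\Phi(t^\nu(s),s))=0$. The continuous mappings $s\mapsto\tilde G_2^\nu(\Phi(t^\nu(s),s))$ converge uniformly on $K_2$ to $G_2(\Phi(0,\cdot))$, for which the origin is an essential zero. They therefore have zeros for all large $\nu$, and so does $\tilde G^\nu$ on $\Delta$.

Suppose that (c) holds. Put $\Gamma^\nu=X^\nu\times\epi h^\nu$ and $\psi^\nu(x,z,\beta)=\|F^\nu(x)-z\|$. Choose $\bar c^\nu\in\Gamma^\nu$ converging to $\bar c=(\bar x,F(\bar x),\phi(\bar x))$, and let $c^\nu=(x^\nu,z^\nu,\beta^\nu)$ minimize $\psi^\nu+\|\cdot-\bar c^\nu\|^2$ over $\Gamma^\nu$. Since $\|c^\nu-\bar c^\nu\|^2\leq\psi^\nu(\bar c^\nu)\to0$, we have $c^\nu\to\bar c$. If $\psi^\nu(c^\nu)=0$ for all large $\nu$, then $\phi^\nu(x^\nu)\leq\beta^\nu$ and \eqref{eq:goal} holds. Otherwise, the unit vectors $y^\nu=(F^\nu(x^\nu)-z^\nu)/\psi^\nu(c^\nu)$ are defined and converge to some $y$ along a subsequence. Fermat's rule and the chain rule \cite[Thms.~8.15, 10.49]{VaAn} give $w^\nu\to0$ and $e^\nu\to0$ with
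\[
w^\nu\in\sum\nolimits_i y_i^\nu\con\partial f_i^\nu(x^\nu)+N_{X^\nu}(x^\nu),\qquad
(y^\nu,0)+e^\nu\in N_{\epi h^\nu}(z^\nu,\beta^\nu).
\]
By Attouch's theorem, $(y,0)$ is normal to $\epi h$ at $(F(\bar x),\phi(\bar x))$, which means that $y\in N_{\dom h}(F(\bar x))$. Together with \eqref{eq:closed}, this contradicts (c). Weak consistency is proved.

For the last assertion, let $(F(x)-z,v,w)\in S(x,y,z)$. Write $w=\sum_i y_ia_i+\xi$ with $a_i\in\con\partial f_i(x)$ and $\xi\in N_X(x)$. Choose $(z^\nu,v^\nu)\to(z,v)$ with $v^\nu+y\in\partial h^\nu(z^\nu)$. Choose also $(x^\nu,\xi^\nu)\in\gph N_{X^\nu}$ converging to $(x,\xi)$, with this sequence constant when $X^\nu=X$. If $f_i$ is smooth, pick any $a_i^\nu\in\partial f_i^\nu(x^\nu)$; then $a_i^\nu\to a_i$ by \eqref{eq:sub}. For the other indices, let $a_i^\nu=a_i$. Now $(F^\nu(x^\nu)-z^\nu,v^\nu,\sum_i y_ia_i^\nu+\xi^\nu)\in S^\nu(x^\nu,y,z^\nu)$, which shows that $\gph S\subset\LimInn(\gph S^\nu)$.\eop

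All five cases of \cite[Thm.~2.4]{Royset} are covered. If $h$ is real-valued, then every feasible point satisfies the qualification. Under the Slater-type assumption, the points of $X$ with $F(x)\in\nt\dom h$ are $\phi$-dense and have our property (b). In the remaining three cases, the proof in \cite{Royset} verifies the pointwise bound on all of $\dom\phi$.

Firmness refers only to the actual problem. It turns out to be the exact requirement when no particular approximation is singled out.

\begin{theorem}{\rm (characterization).}\label{t:char}
Let $X$ be convex.
\begin{enumerate}[{\rm (a)}]
\item Suppose that the functions entering $G$ are smooth, or $q\leq1$, or $q>d$. Then all admissible approximations are weakly consistent if and only if the firm points are $\phi$-dense. If $F$ is smooth, then the word ``weakly'' can be omitted.
\item For arbitrary lLc $F$, one has $\phi^\nu\eto\phi$ for all value-admissible approximations if and only if the firm points of order zero are $\phi$-dense.
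\end{enumerate}
\end{theorem}
\state{Proof} Sufficiency in (a) is part of Theorem~\ref{t:suff}. Its proof also gives sufficiency in (b), because neither the liminf-inequality nor the case of order zero uses \eqref{eq:sub}. For necessity, assume that $\phi^\nu\eto\phi$ for all approximations in the relevant class.

We first show that the set $Z$ of strictly feasible points is $\phi$-dense. Fix $x_0\in\ri X$ and $z_0\in\ri\dom h$. With $\tau^\nu=1/(\nu+1)$, the approximations
\[
X^\nu=(1-\tau^\nu)X+\tau^\nu x_0,\qquad h^\nu(z)=h\Big(\frac{z-\tau^\nu z_0}{1-\tau^\nu}\Big),\qquad F^\nu=F
\]
are admissible, and $\dom\phi^\nu\subset Z$. Convexity gives $\phi\leq(1-\tau^\nu)\phi^\nu+\tau^\nu h(z_0)$. For $x\in\dom\phi$, take $x^\nu\to x$ with $\phi^\nu(x^\nu)\to\phi(x)$. Then $x^\nu\in Z$ eventually and $\limsup\phi(x^\nu)\leq\phi(x)$.

Since $\phi$ is continuous relative to $Z$, it remains to show that the firm points, of order zero in case (b), are dense in $Z$. This is clear if $q=0$. Suppose that it fails. Then some relatively open set $W\subset\ri X$ meets $Z$ and contains no such point. After shrinking $W$ around a point of $Z$, every zero of $G$ in $W$ belongs to $Z$.

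We will find $\bar x\in W\cap Z$, a neighborhood $V$ of $\bar x$ in $\aff X$, and smooth mappings $P^\nu:V\to\R^q$ such that
\begin{equation}\label{eq:remove}
G+P^\nu\mbox{ has no zero in }V\qquad\mbox{and}\qquad P^\nu\to0\mbox{ uniformly}.
\end{equation}
In case (a), we will also have $\nabla P^\nu\to0$ uniformly. This yields a contradiction as follows. Multiply $P^\nu$ by a fixed smooth cutoff function that equals one near $\bar x$, and compose with the projection onto $\aff X$. Then $(X,h,F+B^+P^\nu)$ is admissible in case (a) and value-admissible in case (b). Its objective function equals $\infty$ on a fixed neighborhood of $\bar x\in\dom\phi$, so epi-convergence fails.

In case (b), any $\bar x\in W\cap Z$ is an inessential zero of $G$. On a compact neighborhood of $\bar x$, there are thus continuous $P^\nu$ satisfying \eqref{eq:remove}, and we can replace them by nearby polynomial mappings.

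In case (a) with $q=1$, take any $\bar x\in W\cap Z$. By Proposition~\ref{p:tests}(c), $G$ does not take both signs near $\bar x$ in $X$, so one of the choices $P^\nu=\pm1/\nu$ works. If $q>d$, then $G(\aff X)$ is null and suitable constants work again.

Finally, let the functions entering $G$ be smooth. Choose $\bar x\in W\cap Z$ at which the rank $r$ of $\nabla G$ on $L$ is largest. Split $G=(G_1,G_2)$ so that $\nabla G_1(\bar x)L=\R^r$. Take $\Phi$ as in \eqref{eq:chart}, with values in $W$, and put $g(s)=G_2(\Phi(0,s))$. If $g(s)=0$, then $\Phi(0,s)\in W\cap Z$, and the rank there is $r+\rank\nabla g(s)$. By maximality,
\begin{equation}\label{eq:flat}
g(s)=0\quad\Longrightarrow\quad\nabla g(s)=0.
\end{equation}
Since $\bar x$ is not firm, the origin is an inessential zero of $g$. Hence there is a closed ball $K$ around it such that, for each $\delta>0$, some polynomial mapping $\tilde g$ has no zero in $K$ and satisfies $\|\tilde g-g\|<\delta$ there. Fix a smooth $\chi:\R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. Define the smooth mapping
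\[
g_\delta=\chi\big(\|g\|/\delta\big)\,g+\eta\tilde g,
\]
where $\eta>0$ is so small that $\eta\|\tilde g\|\leq\delta$ and $\eta\|\nabla\tilde g\|\leq\delta$ on $K$. Where $\|g\|\leq\delta$, we have $g_\delta=\eta\tilde g\neq0$. Elsewhere in $K$, $\langle\tilde g,g\rangle>0$ and thus $\langle g_\delta,g\rangle>0$. So $g_\delta$ has no zero in $K$. Moreover, on $K$,
\[
\|g_\delta-g\|\leq3\delta,\qquad
\|\nabla g_\delta-\nabla g\|\leq\delta+\big(1+2\sup|\chi'|\big)\max\big\{\|\nabla g(s)\|\ \big|\ s\in K,\ \|g(s)\|\leq2\delta\big\}.
\]
The last bound vanishes as $\delta\to0$ by \eqref{eq:flat} and compactness. Set $P^\nu(\Phi(t,s))=(0,\,g_{1/\nu}(s)-g(s))$ near $\bar x$. These mappings and their derivatives tend to zero uniformly. A zero of $G+P^\nu$ would have $t=0$ and $g_{1/\nu}(s)=0$, which is impossible.\eop

When $2\leq q\leq d$ and the equations are nonsmooth, part (b) applies, but we do not know whether the converse in part (a) remains valid.

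\section{Examples}

The first two examples involve approximated equality constraints. The other two show that the distinctions made in Section 2 cannot be avoided.

\begin{example}{\rm (nonlinear programming).}
For convex $X$, consider minimizing $f_1$ over $X$ subject to $f_2(x)=0$ and $f_i(x)\leq0$, $i=3,\dots,m$. All admissible approximations are weakly consistent if and only if every feasible point is a limit of feasible points in $\ri X$ at which the inequalities are strict and $f_2$ has no local extremum relative to $X$.
\end{example}
\state{Detail} Here $q=1$ and $\phi$ is continuous relative to its domain. By Proposition~\ref{p:tests}(c), a strictly feasible point is firm if it is not a local extremizer of $f_2$. At a local extremizer, order one is ruled out by Fermat's rule, and order zero by adding small constants to $f_2$. Theorem~\ref{t:char}(a) gives the claim. For instance, the single constraint $x_1^3=0$ on $X=\R^n$ passes the test, although the qualification fails at every feasible point.\eop

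\begin{example}{\rm (state equations and neural networks).}
Let $X=\hat X\times\R^q$, $F=(F_0,G)$, and $h(z_0,z_1)=\hat h(z_0)+\iota_{\{0\}}(z_1)$, with $\hat h$ real-valued and convex. Suppose that each $G(x_0,\cdot)$ is a homeomorphism of $\R^q$ whose zero depends continuously on $x_0$. Then all admissible approximations are weakly consistent.
\end{example}
\state{Detail} The origin is an essential zero of the identity. Hence each feasible $(x_0,x_1)$ is an essential zero of $G$ on $\{x_0\}\times\R^q$, and therefore on $X$. If $X^\nu=X$, then every feasible point has property (b) of Theorem~\ref{t:suff}. If $X$ is convex, then the feasible points with $x_0\in\ri\hat X$ are firm and $\phi$-dense. The layer equations of a feed-forward network have this form. That case needs a separate argument in \cite[Sec.~5]{Royset}, where $\hat X$ is kept fixed.\eop

\begin{example}{\rm (order of firmness).}
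Let $X=\R\times\mathbb{C}^2=\R^5$, let $h=\iota_{\{0\}}$ on $\R^4$, and set
\[
F(t,w)=\big(t,g(w)\big),\qquad g(w_1,w_2)=\big(2w_1^2\overline{w}_2,\ |w_1|^4-|w_2|^2\big)\in\mathbb{C}\times\R.
\]
All admissible approximations are consistent, but some value-admissible ones fail to epi-converge. Thus the subgradient requirement \eqref{eq:sub} affects epi-convergence as well as the optimality conditions.
\end{example}
\state{Detail} The origin is the only feasible point. By Proposition~\ref{p:tests}(a), an isolated zero is inessential exactly when the normalized mapping is null-homotopic on small spheres. On such a sphere, $g/\|g\|$ is a mapping of degree two followed by the Hopf mapping. It represents twice a generator of $\pi_3(\mathbb{S}^2)=\mathbb{Z}$, so the origin is firm of order one. The mapping $F/\|F\|$ is homotopic to its suspension, which is trivial because $\pi_4(\mathbb{S}^3)=\mathbb{Z}/2\mathbb{Z}$; see \cite[Chap.~4]{Hatcher} for these groups. The origin is therefore not firm of order zero, and both claims follow from Theorem~\ref{t:char}.\eop

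\begin{example}{\rm (weak consistency without consistency).}
For nonsmooth $F$, admissible approximations may fail to be consistent even when every point is firm.
\end{example}
\state{Detail} Let $X^\nu=X=\R$, $h^\nu(z)=h(z)=z_1-z_2$, $f_1(x)=f_2(x)=|x|$, and $f_i^\nu(x)=(x^2+1/\nu)^{1/2}$. The last factor of $S(0,(1,-1),z)$ is $[-2,2]$. That of $S^\nu(x,y,z)$ is a single number of magnitude at most $|y_1+y_2|$.\eop

\section{Generic Consistency}

We now embed \eqref{eq:P} in the family of problems $(X,h,F+u)$, $u\in\R^m$, with objective functions
\[
\phi_u(x)=\iota_X(x)+h\big(F(x)+u\big).
\]
The qualification need not hold for typical $u$. For instance, let $A\subset\R$ be a measurable set such that $A$ and its complement meet every interval in positive measure. If $F:\R\to\R$ is Lipschitz with derivative $1$ almost everywhere on $A$ and $-1$ almost everywhere off $A$, then $\con\partial F\equiv[-1,1]$. With $X=\R$ and $h=\iota_{\{0\}}$, the qualification fails at every feasible point for every $u$.

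Firmness behaves better because critical points of $G$ of rank $q-1$ can be handled by an intermediate value argument. Smoothness beyond $C^1$ is needed only for the points of rank at most $q-2$. For those, we quote the following result of Moreira \cite{Moreira}; see also Bates \cite{Bates93}.

\begin{proposition}{\rm (Bates--Moreira).}\label{p:BM}
Let $g:\R^l\to\R^q$ be $C^{k,\alpha}$ and let $0\leq r<q\leq l$ be integers. The image under $g$ of $\{x\mid\rank\nabla g(x)\leq r\}$ has zero Hausdorff measure in dimension $r+(l-r)/(k+\alpha)$.
\end{proposition}

\begin{proposition}{\rm (a Sard theorem for essential zeros).}\label{p:sard}
Let $X\subset\R^d$ be closed and convex with nonempty interior, and let $G:\R^d\to\R^q$ be lLc. Call $v\in\R^q$ {\em good} if every zero of $G-v$ in $X$ is a limit of essential zeros of $G-v$ in $\nt X$. Almost every $v$ is good under each of the following conditions:
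\begin{enumerate}[{\rm (a)}]
\item $q\leq1$ or $q\geq d$.
\item $X$ is polyhedral and $G$ is $C^{k,\alpha}$ with $k+\alpha\geq1+(d-q)/2$.
\item $G$ is $C^{k,\alpha}$ with $k+\alpha\geq1+d-q$.
\item $X$ and $G$ are semialgebraic.
\end{enumerate}
\end{proposition}
\state{Proof} If $q=0$, then the only value is good. If $q>d$, then $G(\R^d)$ is null. So let $1\leq q\leq d$.

We begin with a local claim. Let $\Omega\subset\R^{q-1}\times\R^l$ be open, let $Y\subset\R^l$ be closed and convex with nonempty interior, and let $H(t,y)=(t,\gamma(t,y))$, where $\gamma:\Omega\to\R$ is continuous. {\em For almost every $v$, each zero $(t,y)$ of $H-v$ with $y\in Y$ is a limit of essential zeros $(t,y')$ with $y'\in\nt Y$.}

To see this, consider the closed boxes $Q\times Q'\subset\Omega$ with rational vertices and $Q'\cap Y\neq\emptyset$. For each of them, the functions
\[
t\in Q\ \mapsto\ \min_{y\in Q'\cap Y}\gamma(t,y)\qquad\mbox{and}\qquad t\in Q\ \mapsto\ \max_{y\in Q'\cap Y}\gamma(t,y)
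\]
are continuous, so their graphs are null in $\R^q$. Let $v=(t,\sigma)$ lie on none of these countably many graphs. Then no $y\in Y$ with $\gamma(t,y)=\sigma$ is a local extremizer of $\gamma(t,\cdot)$ on $Y$. Arbitrarily near such a $y$, there are consequently $y^-,y^+\in\nt Y$ with $\gamma(t,y^-)<\sigma<\gamma(t,y^+)$. The segment between them contains a point $y'\in\nt Y$ with $\gamma(t,y')=\sigma$. This point is not a local extremizer either, and Proposition~\ref{p:tests}(c) proves the claim.

Consider (a). For $q=1$, the claim with $Y=X$ is the assertion. For $q=d$, let $A$ consist of the boundary of $X$, the points where $G$ is not differentiable, and the points where $\nabla G$ is singular. The first two sets are null, the second by Rademacher's theorem. The area formula then shows that $G(A)$ is null. Every $v\notin G(A)$ is good by Proposition~\ref{p:tests}(b). From now on, let $2\leq q<d$.

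Consider (b). For a nonempty face $D$ of $X$, including $X$ itself, let $L_D$ be the subspace parallel to $\aff D$. Let $A$ be the set of $x\in X$ such that $\nabla G(x)$ has rank at most $q-2$ on $L_D$, where $D$ is the face with $x\in\ri D$. Faces of dimension below $q$ have null images. On a face of dimension $l\geq q$, we apply Proposition~\ref{p:BM} to the restriction of $G$ to $\aff D$, with $r=q-2$. Since
\[
q-2+\frac{l-q+2}{k+\alpha}\ \leq\ q-2+\frac{d-q+2}{1+(d-q)/2}\ =\ q,
\]
the set $G(A)$ is null.

Now let $\bar x\in X\setminus A$, with $\bar x\in\ri D$. There are $q-1$ components of $G$, forming $G_1$, and a subspace $J\subset L_D$ of dimension $q-1$ on which $\nabla G_1(\bar x)$ is injective. Let $\pi$ be the orthogonal projection onto $J^\perp$. Near $\bar x$, the polyhedron $X$ coincides with a translate of its tangent cone, and that cone is invariant under translations along $J$. Hence there is a polyhedron $Y\subset J^\perp$, with nonempty interior in $J^\perp$, such that $x\in X$ is equivalent to $\pi x\in Y$ for $x$ near $\bar x$. The mapping $x\mapsto(G_1(x),\pi x)$ is a diffeomorphism on an open neighborhood $V$ of $\bar x$. In these coordinates, $G$ and $X$ have the form required by the claim, up to a permutation of components. Countably many such $V$ cover $X\setminus A$. Every $v$ outside $G(A)$ and the corresponding countably many null sets is good.

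Under (c) and (d), all zeros of $G-v$ are essential for almost every $v$. Under (c), almost every $v$ is a regular value by Proposition~\ref{p:BM} with $r=q-1$, and Proposition~\ref{p:tests}(b) applies. Under (d), $\R^d$ is a finite union of $C^d$ manifolds on each of which $G$ is $C^d$ \cite[Chap.~7]{vdD}. By Sard's theorem, almost every $v$ is a regular value of all these restrictions. Each zero of $G-v$ is then essential on its manifold, and thus on $\R^d$.

In both cases, it remains to show that the Borel set
\[
E_W=G(X\cap W)\setminus G(W\cap\nt X)
\]
is null for every open ball $W$ with rational center and radius. Under (d), $E_W\subset(\cl C)\setminus C$ for the semialgebraic set $C=G(W\cap\nt X)$, and this difference has dimension less than $q$ \cite[Chap.~4]{vdD}. Under (c), let $v=G(x)\in E_W$ be a regular value, with $x\in X\cap W$, and take a ball $K\subset W\cap\nt X$. The balls $(1-\tau)x+\tau K$, $\tau\in(0,1]$, also lie in $W\cap\nt X$. Since $G$ is a $C^1$ submersion near $x$, there are $c,c'>0$ such that, for small $\tau$, their images contain balls of radius $c\tau$ inside $\ball(v,c'\tau)$. These images miss $E_W$, so $v$ is not a density point of $E_W$. By Lebesgue's density theorem, $E_W$ is null.\eop

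\begin{theorem}{\rm (generic consistency).}\label{t:generic}
Let $X$ be convex and identify $\aff X$ with $\R^d$. Suppose that $X$ and the restriction of $G$ to $\aff X$ satisfy one of the conditions {\rm (a)--(d)} of Proposition~\ref{p:sard}. Then there is a null set $E\subset\R^m$, depending only on $(X,h,F)$, such that the following hold for every $u\notin E$:
\begin{enumerate}[{\rm (i)}]
\item The firm points of order zero of $(X,h,F+u)$ are $\phi_u$-dense.
\item All admissible approximations of $(X,h,F+u)$ are weakly consistent, and they are consistent if $F$ is smooth.
\end{enumerate}
If $q=0$, then {\rm (ii)} holds for almost every $u$ without convexity of $X$.
\end{theorem}
\state{Proof} For $\beta>\inf h$, let $C_\beta=\{z\mid h(z)\leq\beta\}$. By \cite[Thm.~7.6]{CA}, this convex set has the same affine hull as $\dom h$, and
\[
\ri C_\beta=\{z\in\ri\dom h\mid h(z)<\beta\}.
\]
For rational $\beta>\inf h$ and a closed ball $W\subset\R^n$ with rational center and radius, define
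\[
E_{\beta,W}=\big(C_\beta-F(X\cap W)\big)\setminus\big(\ri C_\beta-F(X\cap W)\big).
\]
This is a difference of $\sigma$-compact sets and hence a Borel set. We show that it is null. If $q=m$, then $C_\beta$ is a point and $E_{\beta,W}$ is empty. Otherwise, let $u=z-F(x)\in E_{\beta,W}$, with $z\in C_\beta$ and $x\in X\cap W$. The set $\ri C_\beta-F(x)$ is convex and open relative to $u+\ker B$. It has $u$ in its closure and misses $E_{\beta,W}$. Thus $u$ is not a density point of $E_{\beta,W}$ within $u+\ker B$. By the density theorem, $E_{\beta,W}$ meets every translate of $\ker B$ in a set of zero $(m-q)$-dimensional measure. Fubini's theorem shows that it is null.

The shifted problem has the equality mapping $G+Bu$. Let $E$ be the union of all the sets $E_{\beta,W}$ and the set of $u$ for which $-Bu$ is not good. Since $B$ has rank $q$, Proposition~\ref{p:sard} shows that $E$ is null.

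Fix $u\notin E$ and $x\in\dom\phi_u$. Let $\beta>\phi_u(x)$ be rational and let $W$ be a ball as above that contains $x$. Then $u\in C_\beta-F(X\cap W)$, so some $x'\in X\cap W$ satisfies $F(x')+u\in\ri C_\beta$. In particular, $x'$ is a zero of $G+Bu$. Because $-Bu$ is good, there are essential zeros $x''\in\ri X$ of $G+Bu$ arbitrarily near $x'$. They satisfy $F(x'')+u\in\aff\dom h$, and therefore $F(x'')+u\in\ri C_\beta$ when $x''$ is close enough to $x'$. Such a point is firm of order zero and has $\phi_u(x'')<\beta$. Letting $W$ shrink and $\beta$ decrease to $\phi_u(x)$, we obtain (i). Theorem~\ref{t:suff} gives (ii).

The construction of $x'$ does not use convexity of $X$. If $q=0$ and $X$ is nonconvex, then admissibility forces $X^\nu=X$, and the points $x'$ already have property (b) of Theorem~\ref{t:suff}.\eop

Polyhedrality can be removed from condition (b) if $X$ is shifted as well. Apply the theorem to the triple formed by the set $\R^d$, the function $(x,z)\mapsto\iota_X(x)+h(z)$, and the mapping $x\mapsto(x,F(x))$. It has the same $d$, $q$, and $G$ as before. Its shift by $(-a,u)$ has the same objective function and the same firm points of order zero as $(X+a,h,F+u)$. Under \eqref{eq:threshold}, conclusions (i) and (ii) therefore hold for the latter problem for any convex $X$ and almost every $(a,u)\in L\times\R^m$. We do not know whether the shift $a$ is needed.

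\section{Sharpness of the Smoothness Threshold}

Below \eqref{eq:threshold}, generic consistency fails even when $X$ and $h$ are left unchanged and $F^\nu$ is $C^\infty$. The proof adapts Kaufman's singular mapping of a cube onto a square \cite{Kaufman}; see \cite{Bates92} for smoother mappings of that kind. The feature we need is that such a mapping is a limit, together with its derivatives, of mappings with one-dimensional ranges.

\begin{theorem}{\rm (sharpness).}\label{t:sharp}
Let $X$ be any closed convex set and $h$ any proper, lsc, convex function with $2\leq q<d$. There are a mapping $F$, mappings $F^\nu$ of class $C^\infty$, and a nonempty open set $O\subset\R^m$ with the following properties:
\begin{enumerate}[{\rm (a)}]
\item Whenever $k+\alpha<1+(d-q)/2$, the mapping $F$ is $C^{k,\alpha}$ and $F^\nu-F\to0$ in the $C^{k,\alpha}$ norm.
\item $\dom\phi_u\neq\emptyset$ for every $u\in O$.
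\item For almost every $u\in\R^m$, $h(F^\nu(\cdot)+u)\equiv\infty$ for all $\nu$.
\end{enumerate}
Consequently, for every $u\in O$, the problem $(X,h,F+u)$ has admissible approximations that are not weakly consistent.
\end{theorem}
\state{Proof} Put $p=d-q+2\geq3$, so that the threshold is $p/2$. For $j\geq0$, let
\[
\ell_j=2^{-j^2-2j},\qquad\sigma_j=2^{-pj(j+1)/2}.
\]
We construct finite families $\mathcal Q_j$ of closed cubes in $\R^p$ with side $\ell_j$. Each $Q\in\mathcal Q_j$ is labeled by a closed square $\Lambda_Q\subset\R^2$ with side $\sigma_j$ and center $c_Q$. The family $\mathcal Q_0$ consists of $[0,1]^p$, labeled by $[0,1]^2$. Given a cube of $\mathcal Q_{j-1}$, cut it into $4^{pj}$ cubical cells of side $4^{-j}\ell_{j-1}=2\ell_j$, cut its label into $4^{pj}$ squares of side $\sigma_j$, and pair the cells with the squares. Each cell contributes to $\mathcal Q_j$ the concentric cube of side $\ell_j$, labeled by the paired square. We write $Q^-$ for the parent of $Q$.

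Fix a $C^\infty$ function $\psi:\R^p\to[0,1]$ that equals one on $[-1/2,1/2]^p$ and has support in $(-1,1)^p$. With $y_Q$ denoting the center of $Q$, define
\[
\theta_j(y)=\sum_{Q\in\mathcal Q_j}\psi\Big(\frac{y-y_Q}{\ell_j}\Big)(c_Q-c_{Q^-}),\qquad
\kappa^\nu=\big(\tfrac12,\tfrac12\big)+\sum_{j=1}^\nu\theta_j.
\]
The terms of $\theta_j$ are supported in the interiors of distinct cells. Hence its derivatives of any fixed order $i\geq0$ are bounded by a constant times $\sigma_{j-1}\ell_j^{-i}$, with the constant independent of $j$. Interpolating between the orders $k$ and $k+1$, we obtain
\[
\|\theta_j\|_{C^{k,\alpha}}\leq C\,\sigma_{j-1}\ell_j^{-k-\alpha}=C\,2^{(k+\alpha-p/2)j^2+(2k+2\alpha+p/2)j}.
\]
This is summable if $k+\alpha<p/2$. Thus $\kappa^\nu$ converges to a mapping $\kappa$ in all these norms, in particular in $C^1$.

By induction, $\kappa^\nu=c_Q$ on each $Q\in\mathcal Q_\nu$. On the cell of $Q$, the values of $\kappa^\nu$ lie in the segment $[c_{Q^-},c_Q]$, and outside the cells we have $\kappa^\nu=\kappa^{\nu-1}$. The range of $\kappa^\nu$ is therefore contained in finitely many segments. In contrast, $\kappa([0,1]^p)\supset[0,1]^2$. Indeed, for $w\in[0,1]^2$ there are nested cubes $Q_j\in\mathcal Q_j$ with $w\in\Lambda_{Q_j}$. At their common point $y$, we have $\kappa^\nu(y)=c_{Q_\nu}\to w$.

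Since $X$ is convex and of dimension $d$, there is an affine mapping $x\mapsto(t(x),y(x))$ from $\R^n$ to $\R^{q-2}\times\R^p$ under which the image of $X$ contains $[0,1]^d$. Set
\[
F(x)=B^+\big(t(x),\kappa(y(x))\big),\qquad F^\nu(x)=B^+\big(t(x),\kappa^\nu(y(x))\big),\qquad O=\ri\dom h-B^+(0,1)^q.
\]
Then (a) holds. The set $O$ is open because $\R^m$ is the direct sum of $\ker B$ and the range of $B^+$. Property (b) follows from $F(X)\supset B^+[0,1]^q$. If $F^\nu(x)+u\in\dom h$, then $b-Bu$ belongs to the null set $\R^{q-2}\times\kappa^\nu(\R^p)$, and this proves (c).

Finally, given $u\in O$, choose $u^\nu\to u$ with the property in (c). The approximations $(X,h,F^\nu+u^\nu)$ are admissible by $C^1$ convergence. Their objective functions are identically $\infty$ and cannot epi-converge to $\phi_u$.\eop

Theorems~\ref{t:generic} and~\ref{t:sharp} settle the matter, endpoint included, for every polyhedral $X$ and every $h$ with $2\leq q<d$. Admissibility implies consistency for almost every right-hand side, for all $F$ of class $C^{k,\alpha}$, if and only if \eqref{eq:threshold} holds.

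\end{document}
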